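\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\muhat}{\hat\mu}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Kolmogorov--Arnold theorem for symmetric functions\\ in the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks on sets aggregate their input by pooling, and the known exact representation theorems for them need a latent dimension that grows with the number of points.
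For a single pooling step this growth is unavoidable.
We prove that it disappears when pooling is iterated on pairs of points: every continuous function on the probability measures over a compact subset of $\R^d$ is exactly the output of three rounds of message passing between pairs, followed by an average, with continuous messages of dimension $O(d)$.
As a consequence, one such network computes a sequence of continuous symmetric functions for all numbers of points if and only if the sequence has a mean field limit.
We also show that the order $d$ is optimal, and that continuity cannot be improved to H\"older continuity.
\end{abstract}

\section{Introduction}

In many learning tasks the input is an unordered collection of points, such as a point cloud, a statistical sample or the tokens of a context. The target is then a symmetric function $f_M:X^M\to\R$ with $X\subset\R^d$, and one model is expected to serve many values of $M$. The basic model is Deep Sets,
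\begin{equation}\label{eq.deepsets}
f_M(x_1,\ldots,x_M)=\rho\Big(\sum_{i=1}^M\phi(x_i)\Big),\qquad \phi:X\to\R^N,
\end{equation}
where $N$ is called the latent dimension. For $X=[0,1]$ and fixed $M$, Zaheer et al.\ \cite{zaheer} proved that every continuous symmetric function has this form with $N=M+1$. They related this fact to the Kolmogorov--Arnold theorem \cite{kolmogorov} and conjectured that an exact identity holds for sets of arbitrary size. With continuous $\phi$ and $\rho$ this is false, since $N\ge M$ is necessary \cite{wagstaff19}. For $X=[0,1]^d$, the required dimension lies between $d(M-1)$ and $2dM+1$, see \cite{syed,amir}.

Wagstaff et al.\ \cite{wagstaff22} left open what happens for models that process several points jointly. A single pooling step over $k$-tuples, known as Janossy pooling \cite{murphy}, still needs an unbounded latent dimension: for fixed $k$, Syed, Nambiar and Siegel \cite{syed} proved a lower bound of order $(dM)^{1/k}$. The construction for attention models in \cite{jiang}, which is based on the Kolmogorov--Arnold theorem, also uses a dimension that grows with $M$. Results that cover all $M$ at once treat the input as an element of the space $\Pb(X)$ of probability measures, and they are approximation theorems \cite{debie,furuya,yao}. The closest one is due to Furuya, de Hoop and Peyr\'e \cite{furuya}. Their transformers have a fixed embedding dimension, but the number of layers depends on the accuracy.

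This leaves the following question. \emph{Is there any pooling architecture of fixed depth and fixed latent dimension that represents all continuous symmetric functions exactly, regardless of the number of points?} In the mean field limit $M\to\infty$, it asks for a superposition theorem on $\Pb(X)$. Superposition theorems of the classical kind hold precisely on compact spaces of finite dimension \cite{ostrand,sternfeld}, so they do not apply.

We answer the question affirmatively. The architecture keeps a state for each pair of points, as do the second order networks in \cite{maron,kim}. Let $\mu\in\Pb(X)$ and $\pi=\mu\otimes\mu$. Starting from $h_0=0$, a pair $z\in X\times X$ updates its state three times, and the results are averaged:
\begin{equation}\label{eq.intro}
h_l(z)=\int\kappa_l\big(z,h_{l-1}(z),z',h_{l-1}(z')\big)\dd\pi(z')\quad(l=1,2,3),\qquad
F(\mu)=\int\rho\big(z,h_3(z)\big)\dd\pi(z).
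\end{equation}
Our main result, Theorem \ref{thm.main}, states that every continuous $F:\Pb(X)\to\R$ has this form, with continuous maps $\kappa_l,\rho$ and states of dimension $O(d)$. All integrals are taken against the input itself. For an empirical measure they are therefore finite sums, and the same four maps serve for every $M$. To our knowledge, this is the first exact representation theorem of this kind with bounded depth and latent dimension.

The proof has three parts, and Figure \ref{fig.diagram} shows the spaces involved. First, we embed $\Pb(X)$ into a Hilbert cube so that each pair is responsible for only $O(d)$ coordinates. Second, we prove a version of Kolmogorov's theorem in which each summand is attached to a coordinate and vanishes with it. A measure then supplies as many summands as it needs. Third, pairs of small mass can influence $F$ far more than they can contribute to an average, so we pass their contributions to heavier pairs.

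\begin{figure}[ht]
\centering
\begin{tikzcd}[column sep=huge,row sep=large]
X^M \arrow[r,"\muhat"] \arrow[dr,"f_M"'] & \Pb(X) \arrow[r,hook,"p"] \arrow[d,"F"] & Q \arrow[dl,"f"]\\
& \R &
\end{tikzcd}
\caption{A function $F$ of measures induces symmetric functions $f_M$ through the empirical measure $\muhat$. It extends to a function $f$ on the Hilbert cube $Q$ along the embedding $p$ of Proposition \ref{prop.coordinates}.}
\label{fig.diagram}
\end{figure}

Section \ref{sec.prelim} defines the architecture and collects tools. The embedding and the inner functions are constructed in Section \ref{sec.inner}, and the superposition theorem is proved in Section \ref{sec.main}. Section \ref{sec.examples} gives applications and two lower bounds. We close with open questions in Section \ref{sec.conclusion}.

\section{Preliminaries and notation}\label{sec.prelim}

Throughout, $X\subset\R^d$ is nonempty and compact. The set $\Pb(X)$ of Borel probability measures carries the weak$*$ topology, which is compact and is metrized by the Wasserstein distance $W_1$. For $\vec x\in X^M$ let $\muhat[\vec x]=\frac1M\sum_i\delta_{x_i}$. We put $Z=X\times X$, and $\pi$ always denotes $\mu\otimes\mu$. The norm $\|\cdot\|$ of a function is its supremum norm, and $x_+=\max\{x,0\}$. Targets may depend on a parameter $t$ in a compact metric space $T$. We omit $t$ when $T$ is a point.

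\begin{definition}\label{def.network}
A \emph{pair network} with $L$ rounds and latent dimension $N$ consists of continuous maps
\[
\kappa_1,\ldots,\kappa_L:T\times(Z\times\R^N)^2\to\R^N,\qquad \rho:T\times Z\times\R^N\to\R .
\]
On input $(\mu,t)$, its \emph{states} are $h_0=0$ and
\[
h_l(z)=\int\kappa_l\big(t,z,h_{l-1}(z),z',h_{l-1}(z')\big)\dd\pi(z'),\qquad z\in Z,\quad l=1,\ldots,L.
\]
The integrand is the \emph{message} of round $l$. The \emph{output} is $\int\rho(t,z,h_L(z))\dd\pi(z)$.
\end{definition}

Integrating a continuous function of $(\mu,t,z,z')$ against $\mathrm d\pi(z')$ gives a continuous function of $(\mu,t,z)$. Hence all states and the output are jointly continuous.

We recall the following result of Amir et al.\ \cite[Theorem~3.3]{amir} on measures with finite support.

\begin{theorem}\label{thm.witness}
Let $\sigma:\R\to\R$ be analytic and not a polynomial, let $n\in\Np$ and $m=2n(d+1)+1$. For Lebesgue almost all $(w_i,b_i)_{i=1}^m\in(\R^d\times\R)^m$, the map
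$\mu\mapsto\big(\int\sigma(w_i\cdot x+b_i)\dd\mu(x)\big)_{i=1}^m$
is injective on the measures on $\R^d$ that are supported on at most $n$ points.
\end{theorem}

\subsection{Constructing messages}

We say that a function $A$ is \emph{determined by} a function $S$ on the same domain if $A$ is constant on every fiber of $S$. By the next lemma, it suffices to construct continuous messages that are determined by the available states.

\begin{lemma}\label{lem.factor}
Let $\Omega$ be a compact metric space and $W$ a metric space. Let $S:\Omega\to W$ and $A:\Omega\to\R^k$ be continuous. If $A$ is determined by $S$, then $A=\kappa\circ S$ for a continuous $\kappa:W\to\R^k$.
\end{lemma}

\begin{proof}
The map $S:\Omega\to S(\Omega)$ is closed, hence a quotient map. Therefore $A$ induces a continuous map on the compact set $S(\Omega)$, which extends to $W$ by Tietze's theorem.
\end{proof}

Next, we combine countably many messages into one when each receiver needs only a bounded number of them. For $q\in\Np$ and integers $i\ge0$ let
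\[
e_i^q=\big(1,(i+1)^{-1},\ldots,(i+1)^{1-q}\big)\in\R^q .
\]
These vectors are bounded, and any $q$ of them are linearly independent by the Vandermonde determinant. Let $\alpha_i(\mu,z)$ be a sequence of continuous real functions, of which at most $q$ are nonzero at any $(\mu,z)$. Let $m_i(\mu,t,z')$ be continuous with values in $\R^k$. Define
\[
\pack_i(\alpha_i;m_i)=\sum_i c_i\,\alpha_i(\mu,z)\;e_i^q\otimes m_i(\mu,t,z')\in\R^{qk},
\qquad c_i=\frac{2^{-i}}{1+\|\alpha_i\|\|m_i\|}.
\]

\begin{lemma}\label{lem.pack}
The function $\pack_i(\alpha_i;m_i)$ is continuous and is determined by the products $\alpha_im_i$. Its integral against $\mathrm d\pi(z')$, together with the numbers $\alpha_i(\mu,z)$, determines $\int m_i\dd\pi$ for every $i$ with $\alpha_i(\mu,z)\neq0$.
\end{lemma}

\begin{proof}
The series converges uniformly. Its integral is $\sum_ic_i\alpha_i\,e_i^q\otimes\int m_i\dd\pi$, and the vectors $e_i^q$ with $\alpha_i\ne0$ are linearly independent.
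\end{proof}

\section{Coordinates and inner functions}\label{sec.inner}

In this section, we construct the parts of the network that do not depend on the target. Let
\[
Q=\prod_{v\in\Np}[0,2^{-v}],\qquad K=25d+15 .
\]
The set $Q$ is compact in the supremum metric, and $\sum_vp_v\le1$ for $p\in Q$.

\begin{proposition}\label{prop.coordinates}
There are continuous functions $\chi_v:Z\to[0,2^{-v}]$ and $\psi_v:X\to[0,1]$, $v\in\Np$, with the following properties.
\begin{enumerate}
\item \emph{(Bounded overlap)} At each $z\in Z$, at most $K$ of the numbers $\chi_v(z)$ are nonzero.
\item \emph{(Separation)} The continuous map $p:\Pb(X)\to Q$ given by $p_v(\mu)=\int\chi_v\dd\pi\cdot\int\psi_v\dd\mu$ is injective.
\end{enumerate}
\end{proposition}

The proof uses a Whitney-type cover of the pairs of distinct points, similar to a well-separated pair decomposition \cite{callahan}. It also uses the shifted grids of Kolmogorov \cite{kolmogorov} and the overcomplete sequences of Klee \cite{klee}.

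\begin{proof}
\textbf{Step 1.} We define a countable family of nonnegative continuous functions on $Z$, which we call \emph{cells}. For $k\in\mathbb Z$, take the cubical grid of side $\ell=2^{-k}/\sqrt d$ and its translates by $\frac{i\ell}{2d+1}(1,\ldots,1)$, $i=0,\ldots,2d$. The open cubes of these grids are the cubes of scale $k$. They have diameter $2^{-k}$. Each coordinate of a point puts it on a grid hyperplane for at most one $i$. Hence every point lies in at least $d+1$ and at most $2d+1$ cubes of scale $k$.

For every $k$ and every cube $C$ of scale $k$, introduce the cell
\[
\chi(x,x')=\dist(x,\R^d\setminus C)\cdot\dist\big(|x-x'|,\ \R\setminus(2^{-k},2^{2-k})\big).
\]
Add $d+1$ further cells that are identically $1$. Every positive number lies in one or two of the intervals $(2^{-k},2^{2-k})$. Thus at most $2(2d+1)+d+1=5d+3$ cells are nonzero at any $z$.

\textbf{Step 2.} Call a cell \emph{present} for $\mu$ if $\int\chi\dd\pi>0$. This holds if and only if $\chi$ is positive somewhere on $\supp\mu\times\supp\mu$. If $\supp\mu$ is infinite, it contains distinct points at arbitrarily small distances, so infinitely many cells are present.

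If $\supp\mu$ has $n$ points, then at least $(d+1)n$ cells are present. For $n=1$, take the constant cells. For $n\ge2$, let $x$ be an atom, and choose $k$ such that the distance from $x$ to the nearest other atom lies in $(2^{-k},2^{2-k})$. Each of the at least $d+1$ cubes of scale $k$ that contain $x$ gives a present cell. These cubes contain no other atom, so different atoms give different cells.

\textbf{Step 3.} We attach five test functions $X\to[0,1]$ to each cell. The first is the constant $1$.

The second is $\frac12\sum_{i\ge0}\tau^i\varphi_i$. Here $(\varphi_i)$ is a fixed dense sequence in $C(X,[0,1])$, and different cells receive different numbers $\tau\in(0,\frac12)$. Any infinite set of these functions separates $\Pb(X)$. Indeed, the power series $\sum_i\tau^i\int\varphi_i\dd(\mu-\mu')$ converges for $|\tau|<1$. If it has infinitely many zeros in $[0,\frac12]$, all its coefficients vanish, and $\mu=\mu'$.

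The remaining three are logistic functions $x\mapsto(1+e^{-w\cdot x-b})^{-1}$, where all parameters $(w,b)$ are drawn independently from a standard normal distribution. By Theorem \ref{thm.witness} and a countable union bound, the following holds almost surely: for every $n$, any $2n(d+1)+1$ of these functions separate the measures with at most $n$ atoms. Fix parameters with this property.

Enumerate the pairs consisting of a cell and one of its test functions by $v\in\Np$. Let $\psi_v$ be the test function, and let $\chi_v$ be the cell multiplied by a positive constant such that $\chi_v\le2^{-v}$. The first property follows, since $5(5d+3)=K$.

\textbf{Step 4.} Suppose that $p(\mu)=p(\mu')$. The constant test functions show that every cell has the same integral for both measures. Hence the same cells are present, and the test functions of these cells have the same integrals. If infinitely many cells are present, the second test functions give $\mu=\mu'$. Otherwise both supports are finite by Step 2. Let $n$ be the larger of their cardinalities. The two measures then agree on at least $3(d+1)n\ge2n(d+1)+1$ logistic functions, so again $\mu=\mu'$.
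\end{proof}

In the network, the pairs with $\chi_u(z)>0$ will evaluate three summands of a Kolmogorov representation. If these pairs carry no mass, their summands cannot be evaluated. We therefore need a representation in which those summands vanish. The proof adapts the Baire category argument of Hedberg \cite{hedberg} and Kahane \cite{kahane}.

\begin{lemma}\label{lem.kolmogorov}
Let $n\in\Np$. Let $\Gamma$ be the Banach space of families $\gamma=(\gamma_{u,j,w})$, $1\le u,w\le n$, $1\le j\le3$, of continuous functions on $[0,1]$ that vanish at $0$. For a dense set of $\gamma\in\Gamma$, every $G\in C([0,1]^n)$ with $G(0)=0$ can be written as
\begin{equation}\label{eq.kolmogorov}
G(\xi)=\sum_{u=1}^n\sum_{j=1}^3g_{u,j}\Big(\xi_u,\ \sum_{w=1}^n\gamma_{u,j,w}(\xi_w)\Big),
\end{equation}
with continuous $g_{u,j}:[0,1]\times\R\to\R$ such that $g_{u,j}(0,\cdot)=0$ and $\|g_{u,j}\|\le4\|G\|$.
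\end{lemma}

\begin{proof}
Write $i=(u,j)$ and $\eta=1/(3n)$, and denote the right-hand side of \eqref{eq.kolmogorov} by $S_\gamma g$. All functions $g_i$ below are continuous and satisfy $g_i(0,\cdot)=0$. Let $(G_m)$ be a dense sequence in the unit sphere of $\{G\in C([0,1]^n):G(0)=0\}$. Let $U_m$ be the set of $\gamma$ for which there is $g$ with $\|g_i\|\le\eta$ for all $i$ and $\|G_m-S_\gamma g\|<1-\eta/2$. This set is open, because $S_\gamma g$ is continuous in $\gamma$ for fixed $g$.

\textbf{Step 1.} To show that $U_m$ is dense, fix $\gamma^0\in\Gamma$. Let $\delta>0$ be so small that $G_m$ oscillates by less than $\eta/2$ on every box with sides at most $\delta$. For each $i$, choose finitely many points that cut $[0,1]$ into pieces of length at most $\delta$, using different points for different $i$. Around all these points take open intervals, called gaps, whose closures are pairwise disjoint and lie in $(0,1)$. Removing the gaps of index $i$ from $[0,1]$ leaves a finite family $\mathcal I_i$ of closed intervals. Choose $\delta'>0$ such that $[0,\delta']$ lies in the first interval of every $\mathcal I_i$.

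Let $\gamma_{i,w}$ be zero on the first interval of $\mathcal I_i$. On each other interval let it be a constant close to a value of $\gamma^0_{i,w}$ there, and let it be affine on the gaps of index $i$. We choose all these constants linearly independent over $\mathbb Q$. By taking $\delta$ small, we can make $\gamma$ arbitrarily close to $\gamma^0$.

The sum $\sum_w\gamma_{i,w}(\xi_w)$ is constant on each product of $n$ intervals from $\mathcal I_i$, with different values on different products. Let $\bar g_i:\R\to[-1,1]$ be continuous and map each such value to the value of $G_m$ at the lower corner of the product. Set
\[
g_i(x,y)=\eta\min\{1,x/\delta'\}\,\bar g_i(y).
\]

\textbf{Step 2.} We check that $\gamma\in U_m$. Fix $\xi$, and let $k$ be the number of coordinates with $\xi_w>\delta'$. If $k=0$, then $S_\gamma g(\xi)=0$ and $|G_m(\xi)|<\eta/2$.

Let $k\ge1$. Call $i$ bad if some coordinate of $\xi$ lies in a gap of index $i$, and good otherwise. Since the gaps are disjoint, at most $k$ indices are bad. The weights $\alpha_{u,j}=\eta\min\{1,\xi_u/\delta'\}$ have a sum between $3k\eta$ and $1$. The bad indices have total weight $\alpha_{\rm b}\le k\eta$, so the good ones have total weight $\alpha_{\rm g}\in[2k\eta,1]$. For a good index, the value of $\bar g_i$ differs from $G_m(\xi)$ by less than $\eta/2$. Therefore
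\[
|G_m(\xi)-S_\gamma g(\xi)|<(1-\alpha_{\rm g})+\frac\eta2+\alpha_{\rm b}\le1-\frac\eta2 .
\]
By compactness, $\gamma\in U_m$.

\textbf{Step 3.} By Baire's theorem, $\bigcap_mU_m$ is dense. Let $\gamma$ belong to this set, and let $G\neq0$ with $G(0)=0$. Approximating $G/\|G\|$ within $\eta/4$ by some $G_m$ gives $g$ with $\|g_i\|\le\eta\|G\|$ and $\|G-S_\gamma g\|\le(1-\eta/4)\|G\|$. The remainder again vanishes at $0$. We iterate and add the resulting functions $g$. This gives \eqref{eq.kolmogorov} with $\|g_i\|\le\eta\|G\|\sum_{k\ge0}(1-\eta/4)^k=4\|G\|$.
\end{proof}

A second category argument gives inner functions for infinitely many variables.

\begin{proposition}\label{prop.inner}
There are uniformly bounded continuous functions $b_{u,w}:[0,1]\to\R^3$, $u,w\in\Np$, such that the sums
\[
H_u(p)=\sum_wp_w\,b_{u,w}(p_w),\qquad p\in Q,
\]
have the following property. For every $G\in C(Q\times T)$ with $G(0,\cdot)=0$ and every $\varepsilon>0$, there are $\theta>0$ and continuous functions $g_u:[0,1]\times\R^3\times T\to\R$ such that
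\begin{equation}\label{eq.inner}
g_u(x,\cdot,\cdot)=0\ \text{ for }x\le\theta,\qquad\|g_u\|\le13\|G\|,\qquad
\sup_{p,t}\Big|G(p,t)-\sum_ug_u\big(p_u,H_u(p),t\big)\Big|\le\varepsilon .
\end{equation}
\end{proposition}

Only the finitely many $u$ with $2^{-u}>\theta$ contribute to the last sum, and $\theta$ may always be decreased.

\begin{proof}
\textbf{Step 1.} First let $T$ be a point. Consider the families $(b_{u,w})$ with finitely many nonzero members, each of which vanishes near $0$. Let $\mathcal B$ be their closure in the norm $\sup_{u,w}\|b_{u,w}\|$. For $G\in C(Q)$ with $G(0)=0$, let $U(G,\varepsilon)$ be the set of $b\in\mathcal B$ for which \eqref{eq.inner} can be achieved with $12$ in place of $13$ and with error strictly less than $\varepsilon$. This set is open, since $H_u$ depends continuously on $b$ in the supremum norm and only finitely many $g_u$ contribute.

\textbf{Step 2.} We show that $U(G,\varepsilon)$ is dense. Let $b^0$ have finitely many nonzero members, each vanishing near $0$. Choose $n$ so large that, with $\theta=2^{-n}$, the following hold: $b^0_{u,w}=0$ unless $u,w\le n$, all $b^0_{u,w}$ vanish on $[0,\theta]$, and $|G(p)-G((p-\theta)_+)|<\varepsilon$ on $Q$. Here $(p-\theta)_+$ is taken coordinatewise, and its coordinates beyond the $n$-th are zero. Define
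\[
G'(\xi)=G\big(\min\{\xi_1,2^{-1}\},\ldots,\min\{\xi_n,2^{-n}\},0,0,\ldots\big),\qquad \xi\in[0,1]^n .
\]
For $y\in[0,1]$, let $\gamma^0_{u,j,w}(y)$ be the $j$-th component of $x\,b^0_{u,w}(x)$ at $x=\min\{1,\theta+y\}$. Take $\gamma$ close to $\gamma^0$ from the dense set of Lemma \ref{lem.kolmogorov}. For $u,w\le n$ set
\[
b_{u,w}(x)=\frac1x\big(\gamma_{u,j,w}((x-\theta)_+)\big)_{j=1}^3,\qquad b_{u,w}(0)=0,
\]
and set the other members to zero. Then $b\to b^0$ as $\gamma\to\gamma^0$. The representation \eqref{eq.kolmogorov} of $G'$, evaluated at $\xi_w=(p_w-\theta)_+$, shows that $b\in U(G,\varepsilon)$. The outer functions are $g_u(x,y)=\sum_jg_{u,j}((x-\theta)_+,y_j)$ for $u\le n$, and $g_u=0$ otherwise.

\textbf{Step 3.} By Baire's theorem, some $b$ lies in $U(G,1/m)$ for all $m\in\Np$ and all $G$ in a countable dense subset of $\{G\in C(Q):G(0)=0\}$. Any nonzero $G$ in this space is a limit of elements of the subset with norm at most $\frac{13}{12}\|G\|$. This proves the claim when $T$ is a point.

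For general $T$, approximate $G(p,t)$ uniformly by $\sum_i\varphi_i(t)G(p,t_i)$, where $(\varphi_i)$ is a finite partition of unity on $T$. Apply the previous case to each $G(\cdot,t_i)$, combine the outer functions with the weights $\varphi_i(t)$, and take the smallest $\theta$.
\end{proof}

\section{The superposition theorem on the space of probability measures}\label{sec.main}

We can now prove the main result.

\begin{theorem}\label{thm.main}
Let $X\subset\R^d$ be compact and let $T$ be a compact metric space. Every continuous function $F:\Pb(X)\times T\to\R$ is exactly the output of a pair network with three rounds and latent dimension $N=575d+349$.
\end{theorem}

Iterating Proposition \ref{prop.inner} expands $F$ in a series. A term attached to the coordinate $u$ can enter the final average directly only if it is small compared with $p_u$. We group the remaining terms by the size of $p_u$ and send the sum of each group to heavier coordinates. Each recipient gets at most two nonzero sums, so it can recover them from a signal of arbitrarily small amplitude.

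\begin{proof}
Fix $\chi_v,\psi_v,p$ from Proposition \ref{prop.coordinates} and $b_{u,w},H_u$ from Proposition \ref{prop.inner}. By Lemma \ref{lem.factor}, $F(\mu,t)=f(p(\mu),t)$ for some $f\in C(Q\times T)$. Put $f_1(p,t)=f(p,t)-f(0,t)$. After scaling $F$, we may assume $\|f_1\|\le1$. Functions of $p$ will also be regarded as functions of $\mu$.

\textbf{Step 1.} We expand $f_1$ in a series. Let $\theta_{-1}=\theta_0=1$. For $s=1,2,\ldots$, apply Proposition \ref{prop.inner} to $f_s$ with $\varepsilon=2^{-s}\theta_{s-1}^2$. This gives functions $g_u^s$ and a threshold $\theta_s$, which we choose with $\theta_s\le\theta_{s-1}/4$. Set
\[
G_u^s=g_u^s\big(p_u,H_u(p),t\big),\qquad f_{s+1}=f_s-\sum_uG_u^s .
\]
Then $f_{s+1}(0,\cdot)=0$, so the construction continues. For all $s\ge1$ we have
\begin{equation}\label{eq.sizes}
\|f_s\|\le2^{1-s}\theta_{s-2}^2,\qquad\|G^s_u\|\le13\cdot2^{1-s}\theta_{s-2}^2,\qquad G^s_u=0\ \text{ where }p_u\le\theta_s .
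\end{equation}
Split $G_u^s=D_u^s+E_u^s$ with $D_u^s=\min\{1,p_u/\theta_{s-2}\}\,G_u^s$, and let $D_s=\sum_uD^s_u$ and $E_s=\sum_uE_u^s$. By \eqref{eq.sizes},
\begin{equation}\label{eq.split}
|D_u^s|\le13\cdot2^{1-s}\theta_{s-2}\,p_u,\qquad E_u^s=0\ \text{ unless }\theta_s<p_u<\theta_{s-2}.
\end{equation}
Since $\sum_up_u\le1$ and $E_s=f_s-f_{s+1}-D_s$, it follows that
\begin{equation}\label{eq.series}
\|E_s\|\le15\cdot2^{1-s}\theta_{s-2},\qquad F=f(0,t)+\sum_{s\ge1}D_s+\sum_{s\ge1}E_s .
\end{equation}

\textbf{Step 2.} We redistribute the terms $E_s$. For $s\ge1$, let $\lambda_s:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[\theta_s,\theta_{s-2}]$, and equal to $0$ outside $(\theta_s/2,2\theta_{s-2})$. As $2\theta_{s+1}\le\theta_s/2$, at most three of these functions are nonzero at any point. Writing $\equiv$ for congruence modulo $2$, define
\[
\beta_s=\sum_u\lambda_s(p_u),\qquad B_s=\sum_{1\le j<s,\ j\equiv s}\beta_j .
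\]
By \eqref{eq.split}, $E_s\ne0$ implies $\beta_s\ge1$. Put $\beta_0=1$, and for $r\ge0$ and $s\ge1$ let
\[
\omega_{r,s}=\begin{cases}
(1-B_s)_+^2,&r=0,\\[2pt]
2\int_0^1(1-B_s+B_r+\tau\beta_r)_+\dd\tau,&1\le r<s,\ r\equiv s,\\[2pt]
0,&\text{otherwise.}
\end{cases}
\]
In the second case $B_r+\beta_r=B_{r+2}\le B_s$. Hence $0\le\omega_{r,s}\le2$ and
\[
\beta_r\,\omega_{r,s}=(1-B_s+B_{r+2})_+^2-(1-B_s+B_r)_+^2 .
\]
These differences telescope, and $B_1=B_2=0$, so $\sum_{r\ge0}\beta_r\omega_{r,s}=1$ for every $s$. By absolute convergence,
\begin{equation}\label{eq.redistribute}
\sum_{s\ge1}E_s=\sum_{r\ge0}\beta_rR_r,\qquad\text{where }R_r=\sum_{s\ge1}\omega_{r,s}E_s .
\end{equation}
Each $R_r$ is continuous. For $r\ge1$, only indices $s\ge r+2$ contribute, so \eqref{eq.series} gives
\begin{equation}\label{eq.Rsmall}
\|R_r\|\le30\cdot2^{-r}\theta_r .
\end{equation}
Moreover, for every $r\ge0$ and every input $(\mu,t)$,
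\begin{equation}\label{eq.sparse}
\text{at most two of the numbers }\omega_{r,s}E_s,\ s\ge1,\text{ are nonzero.}
\end{equation}
To see this, suppose that $\omega_{r,s}E_s\ne0$, and let $s'>s$ with $s'\equiv s$. If $r=0$, then $B_{s'}\ge\beta_s\ge1$. If $r\ge1$, then $r+2\le s$ and $r\equiv s$, so $B_{s'}-B_{r+2}\ge\beta_s\ge1$. In both cases $\omega_{r,s'}=0$. Thus there is at most one nonzero term of each parity.

\textbf{Step 3.} We write $F$ as a single integral. Let
\[
a_u(z)=\chi_u(z)\int\psi_u\dd\mu,\qquad\text{so that}\qquad\int a_u\dd\pi=p_u,\quad\sum_ua_u\le1 .
\]
For $s\ge1$ define
\[
\tilde D_s(z)=\sum_ua_u(z)\frac{D_u^s}{p_u},\qquad
\tilde E_s(z)=\sum_ua_u(z)\frac{E_u^s}{p_u},\qquad
\tilde\beta_s(z)=\sum_ua_u(z)\frac{\lambda_s(p_u)}{p_u},
\]
and let $\tilde\beta_0=1$. The numerators vanish where $p_u\le\theta_s/2$, and the quotients are understood to be zero there. These are therefore finite sums of continuous functions of $(\mu,t,z)$. Their integrals against $\pi$ are $D_s$, $E_s$ and $\beta_s$. We note three further properties.
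\begin{itemize}
\item $\|\tilde D_s\|\le13\cdot2^{1-s}$ and $\|\tilde\beta_s\|\le2/\theta_s$.
\item At each $(\mu,z)$, at most $3K$ of the numbers $\tilde\beta_s(z)$, $s\ge1$, are nonzero.
\item If $\tilde E_s(z)\neq0$, then $\tilde\beta_s(z)>0$, by \eqref{eq.split}.
\end{itemize}
By the first property and \eqref{eq.Rsmall}, both series in
\begin{equation}\label{eq.integrand}
A(\mu,t,z)=f(0,t)+\sum_{s\ge1}\tilde D_s(z)+\sum_{r\ge0}\tilde\beta_r(z)R_r
\end{equation}
converge uniformly, so $A$ is continuous. By \eqref{eq.series} and \eqref{eq.redistribute}, $F(\mu,t)=\int A(\mu,t,z)\dd\pi(z)$.

It remains to construct three rounds after which $(t,z,h_3(z))$ determines $A$. Each message below is continuous on $\Pb(X)\times T\times Z\times Z$. We check that it is determined by $(t,z,h_{l-1}(z),z',h_{l-1}(z'))$, and Lemma \ref{lem.factor} then provides $\kappa_l$. Messages are padded with zeros to a common dimension.

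\textbf{Step 4.} Write $z'=(y,y')$. The first message is
\[
\pack_v\Big(\chi_v(z);\ \big(\chi_v(z'),\psi_v(y)\big)\Big)\in\R^{2K},
\]
which depends only on $(z,z')$. By Lemma \ref{lem.pack}, $(z,h_1(z))$ determines $\int\chi_v\dd\pi$ and $\int\psi_v\dd\mu$ whenever $\chi_v(z)>0$. Hence it determines all $a_u(z)$, the coordinates $p_u$ with $a_u(z)>0$, and all $\tilde\beta_s(z)$.

\textbf{Step 5.} The second message has the three parts
\[
h_1(z),\qquad
\pack_u\Big(a_u(z);\ \sum_wa_w(z')\,b_{u,w}(p_w)\Big),\qquad
\pack_{s\ge1}\Big(\tilde\beta_s(z);\ \Big(\tilde\beta_s(z'),\sum_{1\le j<s,\ j\equiv s}\tilde\beta_j(z')\Big)\Big).
\]
Its dimension is $2K+3K+6K=11K$. The series over $w$ converges uniformly, since $a_w\le2^{-w}$ and the $b_{u,w}$ are uniformly bounded. By Step 4, the message is determined by $(z,h_1(z),z',h_1(z'))$.

The first part is unchanged by integration. By Lemma \ref{lem.pack}, $(z,h_2(z))$ also determines $H_u$ whenever $a_u(z)>0$, and $(\beta_s,B_s)$ whenever $s\ge1$ and $\tilde\beta_s(z)>0$. Consequently $(t,z,h_2(z))$ determines all $G_u^s$ with $a_u(z)>0$, and therefore all $\tilde D_s(z)$ and $\tilde E_s(z)$.

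\textbf{Step 6.} Choose constants $\zeta_s>0$ with $\sum_s\zeta_s\|\tilde E_s\|<\infty$. The third message has the two parts
\[
h_2(z),\qquad
\pack_{r\ge0}\Big(\tilde\beta_r(z);\ \sum_{s\ge1}\zeta_s\,\omega_{r,s}\,\tilde E_s(z')\,e_s^4\Big).
\]
Its dimension is $11K+4(3K+1)=23K+4=N$.

We check that every product $\tilde\beta_r(z)\,\omega_{r,s}\,\tilde E_s(z')$ is determined by $(t,z,h_2(z),z',h_2(z'))$. The first and last factors are determined by Steps 4 and 5. Suppose that both are nonzero. Then $\tilde\beta_s(z')>0$, so $(z',h_2(z'))$ determines $B_s$. If $r\ge1$, then $(z,h_2(z))$ determines $\beta_r$ and $B_r$. Hence $\omega_{r,s}$ is determined as well.

By Lemma \ref{lem.pack}, $(z,h_3(z))$ determines the vector $\sum_s\zeta_s\omega_{r,s}E_s\,e_s^4$ whenever $\tilde\beta_r(z)>0$. By \eqref{eq.sparse}, this is a combination of at most two of the vectors $e_s^4$. Any four of them are linearly independent, so such a combination determines its coefficients. Hence $(z,h_3(z))$ determines $R_r$ whenever $\tilde\beta_r(z)>0$.

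Every term of \eqref{eq.integrand} is now determined by $(t,z,h_3(z))$. Lemma \ref{lem.factor} gives a continuous $\rho$ with $A=\rho(t,z,h_3(z))$, and the output of the network is $F$.
\end{proof}

\begin{remark}
As in Kolmogorov's theorem, the inner sums $H_u$ do not depend on $F$. The same is true of $\kappa_1$. The map $\kappa_2$ depends on $F$ only through the thresholds $\theta_s$.
\end{remark}

\section{Examples}\label{sec.examples}

We apply Theorem \ref{thm.main} to two classes of targets, and then give two functions that show its limits.

\subsection{Symmetric functions of any number of points}

Let $f_M:X^M\to\R$, $M\in\Np$, be continuous and invariant under permutations of their arguments. We say that the sequence has a \emph{mean field limit} if there is $F\in C(\Pb(X))$ with
\[
\lim_{M\to\infty}\ \sup_{\vec x\in X^M}\big|f_M(\vec x)-F(\muhat[\vec x])\big|=0 .
\]

\begin{corollary}\label{cor.sets}
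Consider pair networks with three rounds and latent dimension $575d+349$.
\begin{enumerate}
\item \emph{(One size)} For each $M$, there is such a network whose output at $\muhat[\vec x]$ equals $f_M(\vec x)$ for all $\vec x\in X^M$.
\item \emph{(All sizes)} There is a single such network with $T=[0,1]$ whose output at $(\muhat[\vec x],1/M)$ equals $f_M(\vec x)$ for all $M$ and all $\vec x\in X^M$ if and only if $(f_M)$ has a mean field limit.
\end{enumerate}
\end{corollary}

\begin{proof}
By symmetry, $f_M$ is determined by $\muhat$. Lemma \ref{lem.factor} gives $F_M\in C(\Pb(X))$ with $f_M=F_M\circ\muhat$, and the first claim follows from Theorem \ref{thm.main}.

Suppose that a single network exists. Its output is uniformly continuous on $\Pb(X)\times[0,1]$, so its restriction to $t=0$ is a mean field limit. Conversely, let $F$ be a mean field limit. The set
\[
\big(\Pb(X)\times\{0\}\big)\ \cup\ \bigcup_{M\in\Np}\big(\muhat[X^M]\times\{1/M\}\big)
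\]
is closed in $\Pb(X)\times[0,1]$. Define a function on it by $F$ at $t=0$ and by $F_M$ at $t=1/M$. It is continuous at points with $t>0$ because the slices $t=1/M$ are relatively open. It is continuous at points with $t=0$ by the definition of the limit. Extend it by Tietze's theorem and apply Theorem \ref{thm.main}.
\end{proof}

The second claim holds with the same proof for any infinite set of sizes $M$. A uniformly bounded sequence with a common modulus of continuity with respect to $W_1(\muhat[\vec x],\muhat[\vec x'])$ has a subsequence with a mean field limit \cite[Theorem~2.1]{cardaliaguet}. One network then computes this entire subsequence exactly.

\subsection{In-context maps}

The targets considered in \cite{furuya} are continuous maps $\Lambda:\Pb(X)\times X\to\R^{d'}$, where the measure is the context and the point is the query. Theorem \ref{thm.main} with $T=X\times\{1,\ldots,d'\}$ represents every such map exactly. The number of rounds and the latent dimension are independent of $\Lambda$, of $d'$ and of the context length. The architecture is more general than the one in \cite{furuya}, which uses softmax attention on single tokens.

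\subsection{Functions that are hard to represent}

The first example shows that, for a bounded number of rounds, a latent dimension of order $d$ is necessary even for approximation. The argument is a topological analogue of the cube argument in multiparty communication complexity \cite{bns}.

We use the following form of the Borsuk--Ulam theorem \cite{fadell}. Let the group $\{\pm1\}^4$ act on $(S^q)^4$ by changing signs. If each of at most $q$ continuous real functions on $(S^q)^4$ transforms according to a nontrivial character of this group, then they have a common zero. Indeed, they form a section of a sum of line bundles over $(\R P^q)^4$. Its top Stiefel--Whitney class is a product of at most $q$ nonzero linear forms in $\mathbb F_2[y_1,\ldots,y_4]/(y_1^{q+1},\ldots,y_4^{q+1})$, and is therefore nonzero.

\begin{proposition}\label{prop.dimension}
Let $X=[0,1]^d$ and $q=\lfloor(d-1)/4\rfloor$. There is a continuous $F:\Pb(X)\to[-1,1]$ such that every pair network with $18750\,(LN+1)\le q$ has uniform error at least $1$.
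\end{proposition}

\begin{proof}
Regard $u_1,\ldots,u_4\in S^q$ as polynomials of degree at most $q$. Let $u_5$ be their product, normalized so that its coefficient vector has length $1$. We view all five vectors as elements of $\R^d$. Fix five disjoint closed balls in $X$ with centers $o_i$ and common radius $\delta$. For $\sigma\in\{\pm1\}^5$, let $\mu_{u,\sigma}$ be the empirical measure of the points $x_i=o_i+\delta\sigma_iu_i$.

The vector $\sigma_5u_5$ equals $\sigma_1\cdots\sigma_5$ times the normalized product of $\sigma_1u_1,\ldots,\sigma_4u_4$. Hence $\mu_{u,\sigma}$ determines $\sigma_1\cdots\sigma_5$. By Lemma \ref{lem.factor}, there is a continuous $F:\Pb(X)\to[-1,1]$ with $F(\mu_{u,\sigma})=\sigma_1\cdots\sigma_5$.

Fix a network. For $a=(i,j)\in\{1,\ldots,5\}^2$ write $z_a=(x_i,x_j)$. Given $u$, define vectors $\bar h_l(a)$ that do not depend on $\sigma$ as follows. Let $\bar h_0=0$, and let $\bar h_l(a)$ be the average over $a'$ and $\sigma$ of
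\[
\kappa_l\big(z_a,\bar h_{l-1}(a),z_{a'},\bar h_{l-1}(a')\big).
\]
Consider the components of these expressions, together with the numbers $\rho(z_a,\bar h_L(a))$, as functions of $\sigma$. There are at most $625(LN+1)$ of them. Each depends on at most four signs, so its Walsh coefficient at the full set $\{1,\ldots,5\}$ vanishes.

Replacing $u_i$ by $-u_i$, where $i\le4$, has the same effect as changing the signs of $\sigma_i$ and $\sigma_5$. This leaves all $\bar h_l$ unchanged, and it multiplies the Walsh coefficient at $I\subset\{1,\ldots,5\}$ by $(-1)^{|I\cap\{i,5\}|}$. The resulting character is nontrivial for each of the $30$ nonempty proper subsets $I$. Since $30\cdot625(LN+1)\le q$, all these coefficients vanish at some $u$.

For this $u$, all the functions above are constant in $\sigma$. By induction on $l$, the vectors $\bar h_l(a)$ are the actual states on input $\mu_{u,\sigma}$ for every $\sigma$. The output is thus independent of $\sigma$, while $F(\mu_{u,\sigma})$ takes both values $\pm1$.
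\end{proof}

The second example shows that the maps in Theorem \ref{thm.main} cannot in general be regular. It uses the entropy method of Vitushkin and Kolmogorov \cite{vitushkin,kt}.

\begin{proposition}\label{prop.hoelder}
There is a $W_1$-Lipschitz function on $\Pb([0,1])$ that is not the output of any pair network with locally H\"older continuous maps, for any $L$ and $N$.
\end{proposition}

\begin{proof}
Truncating the maps of a network beyond the values that actually occur does not change its output. We may therefore assume that their components are bounded by an integer $R$, and restrict all state variables to $[-R,R]^N$. On this domain the maps are H\"older continuous with exponent $1/m$ and constant $m$, for some $m\in\Np$. The parameters $(L,N,R,m)$ define countably many classes of networks.

Within one class, changing all maps by at most $\delta\le1$ changes the output by at most $C\delta^{m^{-L}}$, by induction over the rounds. A H\"older ball on a cube has a $\delta$-net whose logarithmic size is polynomial in $1/\delta$ \cite{kt}. Hence the outputs of each class have $\varepsilon$-nets in the supremum norm whose logarithmic size is polynomial in $1/\varepsilon$.

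No ball in the Banach space of Lipschitz functions on $\Pb([0,1])$ has this property. Indeed, for each $n$, the measures on $n+1$ fixed points include at least $c_n\varepsilon^{-n}$ measures $\mu_i$ at mutual distances at least $2\varep�ilon$. The functions $\sum_i\pm(\varepsilon-W_1(\cdot,\mu_i))_+$ are $1$-Lipschitz, and different choices of signs give functions at uniform distance $2\varepsilon$.

Consequently, the Lipschitz functions in the uniform closure of each class of outputs form a closed set with empty interior in this Banach space. By Baire's theorem, these countably many sets do not cover it.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We proved that every continuous function of a probability measure on a compact subset of $\R^d$ is an exact superposition of four continuous maps of $O(d)$ variables and of averages over pairs of points. The growth of the latent dimension with the number of points can thus be avoided by iterating the pooling, and the only obstruction to one exact network for all sizes is the absence of a mean field limit.

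Like the classical superposition theorem, this is a statement about expressivity. By Proposition \ref{prop.hoelder}, the maps are in general irregular, and a round on $M$ points evaluates $M^4$ messages. We do not know whether two rounds suffice. Pairs are needed in our proof only for Proposition \ref{prop.coordinates}, and it remains open whether an exact representation is also possible with states on single points.

\end{document}
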